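# The Sharp Reduction Ratio 1/2 for Full-Step Chen–Mangasarian Smoothing SQP at Degenerate Solutions of Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing SQP methods for mathematical programs with complementarity constraints (MPCC) can converge superlinearly under lower-level non-degeneracy. We study how fast the smoothing parameter may be reduced when this condition fails, while linear independence, upper-level strict complementarity and second-order sufficiency hold. For every Chen–Mangasarian function whose density is positive and continuous with monotone tails, we construct a linear MPCC in two variables on which full SQP steps with exact Hessians, started at the solution of a smoothed problem, diverge once the parameter is halved. The constant is sharp: for each ratio $\rho\in(1/2,1)$, an explicit density gives convergence with R-linear rate $\rho$, from points near the smoothing path, at every solution satisfying the three conditions. The threshold is $1/\sqrt3$ for the CHKS function, and for the aggregation function no ratio below 1 works for all problems. For a single exact-Hessian step from the path, a monotone line search does not improve the bound.

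**AMS subject classifications:** 90C30, 90C33, 65K05

**Key words:** Complementarity constraints, smoothing SQP, aggregation function, lower-level degeneracy, lower bound, linear convergence.

## 1. Introduction

Optimization problems constrained by a complementarity system arise in bilevel programming, mechanics and economics. We study the MPCC

$$\min\ f(x,y)\quad\text{s.t.}\quad 0\le F(x,y)\perp y\ge0, \tag{1.1}$$

where $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$ are twice continuously differentiable.

The usual constraint qualifications fail for (1.1), see [11]. One remedy replaces each complementary pair by a smooth equation with a parameter $\mu\downarrow0$. Facchinei et al. [4] did so with the Chen–Harker–Kanzow–Smale (CHKS) function. Fukushima et al. [6] and Jiang and Ralph [7] combined smoothing with SQP and proved global convergence results. Duan and Fan [3] used the aggregation (log-sum-exp) function and a second-order correction. Under second-order and Dennis–Moré type assumptions, they obtained eventual unit steps and superlinear convergence. Their parameter decreases geometrically or faster, and their experiments halve it at each iteration.

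However, the analysis in [3] requires lower-level non-degeneracy, that is, $y_i$ and $F_i$ must not vanish together at the solution. Fast local convergence at degenerate solutions is known for methods that do not smooth, see Fletcher et al. [5] and Nurkanović [10]. We know of no result that determines the permissible reduction of $\mu$ for smoothing SQP at such solutions.

The closest work concerns barrier methods. Wright [13] showed that, after a logarithmic barrier parameter is reduced from $\mu$ to $\mu^+$, the primal Newton step multiplies the active constraints by approximately $2-\mu/\mu^+$, and so may be infeasible. The overshoot mechanism used below, and the number $1/2$ in that setting, come from her analysis. In smoothing there is no boundary to cross, and a whole density may be chosen freely. The question is whether some choice does better.

Call $\rho\in(0,1)$ *safe* if full exact-Hessian steps with $\mu_{k+1}=\rho\mu_k$, started on the smoothing path, converge locally at every regular solution. Precise definitions are in Sections 2 and 3. Put

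$$\rho_\alpha=(1+\alpha)^{-1/\alpha},\qquad\alpha\ge1,$$

so that $\rho_1=1/2$, $\rho_2=1/\sqrt3$ and $\rho_\alpha\to1$ as $\alpha\to\infty$. For positive continuous densities $p$ with finite first moment and monotone tails, we prove the following.

1. No ratio $\rho\le1/2$ is safe. If $t^{1+\alpha}p(t)\to0$ as $t\to+\infty$, no ratio $\rho\le\rho_\alpha$ is safe.
2. For $p(t)=\frac\alpha2(1+|t|)^{-1-\alpha}$ with $\alpha>1$, the set of safe ratios is exactly $[\rho_\alpha,1)$. For CHKS it is $[1/\sqrt3,1)$.
3. For the aggregation function and each fixed ratio, there is a linear MPCC on which this iteration diverges from almost every primal starting point.
4. For each $\kappa<1/2$ and each penalty weight $c\ge1$, there is a linear MPCC on which every exact-Hessian step from the path either increases the merit function or retains a fraction $\kappa$ of the error. This holds for all new parameters and all step lengths in $(0,1]$.

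These results do not cover the Fischer–Burmeister function, arbitrary quasi-Newton matrices, or extrapolation along the path, which is known to accelerate exponential penalty methods [2]. Item 4 bounds one step, not the asymptotic rate of a damped run.

Section 2 collects definitions. Section 3 states the algorithm and reduces it to a scalar recursion. The lower bounds are proved in Section 4 and their sharpness in Section 5. Section 6 gives a numerical illustration.

We use Euclidean norms and the notation

$$z=(x,y,w),\qquad h(z)=F(x,y)-w,\qquad e_i=\nabla y_i-\nabla w_i.$$

Gradients are taken with respect to $z$. We call $e_i^Tz=y_i-w_i$ the *gap* of pair $i$.

## 2. Preliminaries

Let $z^*$ be feasible, with $w^*=F(x^*,y^*)$, and let $\mathscr D=\{i:y_i^*=w_i^*=0\}$ be the degenerate index set. For $i\notin\mathscr D$, let $n_i$ be the gradient of whichever of $y_i,w_i$ vanishes at $z^*$. The *active gradients* are the columns of $\nabla h(z^*)$, these $n_i$, and $\nabla y_i,\nabla w_i$ for $i\in\mathscr D$. Let $\mathscr Z$ be their orthogonal complement.

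**Definition 2.1.** (Regular solution) *The point $z^*$ is a regular solution if:*

*(i) the active gradients are linearly independent;*

*(ii) there are multipliers with*

$$\nabla f(z^*)+\nabla h(z^*)u^*=\sum_i(\pi_i\nabla y_i+\eta_i\nabla w_i),\qquad \pi_iy_i^*=\eta_iw_i^*=0, \tag{2.1}$$

*and $\pi_i,\eta_i>0$ for $i\in\mathscr D$;*

*(iii) $W^*=\nabla^2(f+u^{*T}h)(z^*)$ is positive definite on $\mathscr Z$.*

We put $v_i^*=-(\pi_i+\eta_i)$ and $\lambda^*=(u^*,v^*)$. For $i\in\mathscr D$, the number $a_i=\pi_i/(\pi_i+\eta_i)\in(0,1)$ is the *share* of pair $i$.

**Definition 2.2.** (Kernel) *A kernel is a positive continuous probability density $p$ on $R$ with $M_1=\int|t|p(t)\,dt<\infty$ that is monotone on $(-\infty,-T_0]$ and on $[T_0,\infty)$ for some $T_0\ge0$.*

The Chen–Mangasarian smoothing [1] of $\min\{y_i,w_i\}$ is

$$\phi_i(z,\mu)=\int\min\{y_i,w_i+\mu t\}\,p(t)\,dt.$$

It is concave in $z$ and Lipschitz in $\mu\ge0$ with constant $M_1$. The kernel $1/(2+e^t+e^{-t})$ gives the aggregation function $-\mu\ln(e^{-y_i/\mu}+e^{-w_i/\mu})$, and $2(t^2+4)^{-3/2}$ gives the CHKS function. Define

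$$q(s)=\int_s^\infty p(t)\,dt,\qquad M(s)=-\int_{-\infty}^s tp(t)\,dt,\qquad E(s)=q(s)+sp(s).$$

With $s_i=e_i^Tz/\mu$, direct calculation gives

$$\nabla\phi_i=\nabla w_i+q(s_i)e_i,\qquad \nabla^2\phi_i=-\frac{p(s_i)}{\mu}e_ie_i^T,\qquad \phi_i=\nabla\phi_i^Tz-\mu M(s_i). \tag{2.2}$$

Clearly $|M|\le M_1$ and $M(0)>0$. If $p$ is even, then $M>0$ and $M(\pm\infty)=0$.

**Proposition 2.1.** *For every kernel, $t^2p(t)\to0$ as $|t|\to\infty$, and $tq(t)\to0$ as $t\to+\infty$. If $p$ is nonincreasing on $[T,\infty)$ with $T\ge0$, then so is $E$.*

*Proof.* For $t\ge2T_0$, both $\frac38t^2p(t)$ and $tq(t)$ are at most $\int_{t/2}^\infty sp(s)\,ds$, which tends to zero. The left tail is treated in the same way. For $T\le s<t$,

$$E(s)-E(t)\ge(t-s)p(t)+sp(t)-tp(t)=0.\qquad\square$$

## 3. Smooth reformulation and algorithm

Let $H(z,\mu)=(h(z),\phi_1(z,\mu),\dots,\phi_m(z,\mu))$. The smoothed problem is

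$$(P_\mu)\qquad\min\ f\quad\text{s.t.}\quad H(z,\mu)=0,$$

with Lagrangian $L=f+\lambda^TH$, $\lambda=(u,v)$. Its KKT points near $z^*$ form the *smoothing path*. The SQP subproblem at $(z,\lambda,\mu)$ has the KKT system

$$\nabla f(z)+Bd+\nabla H(z,\mu)\lambda^+=0,\qquad H(z,\mu)+\nabla H(z,\mu)^Td=0. \tag{3.1}$$

We assume that, for a fixed $K\ge0$,

$$\|(B-\nabla^2_{zz}L(z,\lambda,\mu))d\|\le K\|d\|. \tag{3.2}$$

This is a Dennis–Moré condition with $o(\|d\|)$ weakened to $O(\|d\|)$. As in [3], the correction and the merit function are

$$\tilde d=-\nabla H(\nabla H^T\nabla H)^{-1}H(z+d,\mu),\qquad \theta(z,c,\mu)=f+c\|H(z,\mu)\|_1, \tag{3.3}$$

where $\nabla H=\nabla H(z,\mu)$.

**Algorithm 3.1.**

- **Step 0.** Choose $z^0,\lambda^0$ and $\mu_0>0$. Set $k=0$.
- **Step 1.** Choose $\mu_{k+1}\in(0,\mu_k]$.
- **Step 2.** Obtain $(d^k,\lambda^{k+1})$ from (3.1)–(3.2) at $(z^k,\lambda^k,\mu_{k+1})$.
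- **Step 3.** Let $\tilde d^k$ be zero or the correction (3.3).
- **Step 4.** Choose $t_k\in(0,1]$ and set $z^{k+1}=z^k+t_kd^k+t_k^2\tilde d^k$. Increase $k$ and return to Step 1.

The *basic iteration* uses $B=\nabla^2_{zz}L$, $\tilde d^k=0$ and $t_k=1$.

**Definition 3.1.** (Safe ratio) *A number $\rho\in(0,1)$ is safe for $p$ if the following holds at every regular solution of every problem (1.1). For all small $\mu_0$, problem $(P_{\mu_0})$ has a KKT pair, tending to $(z^*,\lambda^*)$ as $\mu_0\to0$, from which the basic iteration with $\mu_k=\rho^k\mu_0$ converges to $z^*$.*

Each degenerate pair follows Newton's map for the equation $q(s)=a$, namely

$$N_a(s)=s+\frac{q(s)-a}{p(s)}=\frac{E(s)-a}{p(s)}. \tag{3.4}$$

The next lemma makes this precise without any bound on $s_i$.

**Lemma 3.1.** *Let $z^*$ be regular and $\varepsilon>0$. For every sufficiently small $\delta>0$ there is $\Delta>0$ with the following property. If (3.1)–(3.2) hold, $\|\lambda-\lambda^*\|\le\delta$, and $\|z-z^*\|,\|d\|,\mu\le\Delta$, then $\|\lambda^+-\lambda^*\|<\delta$ and*

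$$e_i^T(z+d)=\mu N_{b_i}(s_i)\quad\text{with }|b_i-a_i|<\varepsilon,\qquad i\in\mathscr D.$$

*Proof.* The number $b_i=q(s_i)-p(s_i)e_i^Td/\mu$ satisfies the stated equation, so it remains to estimate $b_i$ and $\lambda^+$. Let $o(1)$ refer to $\Delta\to0$, uniformly for $\delta\le1$.

For $i\notin\mathscr D$ the gap stays away from zero. Hence $\nabla\phi_i=n_i+o(1)$ and $p(s_i)/\mu=o(1)$. By (2.2), (3.1) and (3.2),

$$\nabla f(z)+\nabla h(z)u^++\sum_{i\notin\mathscr D}v_i^+\nabla\phi_i+\sum_{i\in\mathscr D}(v_i^+\nabla w_i+\sigma_ie_i)=o(1), \tag{3.5}$$

where $\sigma_i=v_i^+q(s_i)-v_i(q(s_i)-b_i)$. The coefficient matrix of $(u^+,v^+,\sigma)$ tends to a matrix of full column rank. Comparison with (2.1) gives $\lambda^+=\lambda^*+o(1)$ and $\sigma_i=v_i^*a_i+o(1)$. Since $v_i^*\ne0$ for $i\in\mathscr D$,

$$b_i=\frac{\sigma_i+(v_i-v_i^+)q(s_i)}{v_i}=a_i+O(\delta)+o(1).$$

Choose first $\delta$ and then $\Delta$. □

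Our examples are built from the problem

$$\min\ ay+(1-a)x\quad\text{s.t.}\quad0\le x\perp y\ge0,\qquad a\in(0,1). \tag{3.6}$$

Its only minimizer is the origin. This solution is regular, with share $a$ and $\lambda^*=(a-1,-1)$.

**Lemma 3.2.** *For (3.6), put $r=q^{-1}(a)$ and $s=(y-w)/\mu$.*

*(i) Problem $(P_\mu)$ has exactly one KKT pair. It satisfies $\lambda=\lambda^*$, $y-w=\mu r$ and $f=\mu M(r)$.*

*(ii) If $B=\nabla^2_{zz}L(z,\lambda^*,\mu)$, then (3.1) has a unique solution, with $\lambda^+=\lambda^*$ and $e_1^T(z+d)=\mu N_a(s)$.*

*(iii) For any solution of (3.1), $e_1^T\tilde d$ is a nonnegative multiple of $3q(s)-1$. Moreover, $\|d\|\le\|d+\tilde d\|+C_0\|H(z,\mu)\|$ for an absolute constant $C_0$.*

*Proof.* In (i) and (ii), the $x$-equation gives the multiplier $a-1$ of $h$. The sum of the $y$- and $w$-equations then gives the multiplier $-1$ of $\phi_1$. The $y$-equation becomes $q(s)=a$ in (i), and $p(s)e_1^Td/\mu=q(s)-a$ in (ii). The constraints and (2.2) determine the remaining quantities.

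In (iii), $h(z+d)=0$, and $\phi_1(z+d,\mu)\le0$ by concavity. The vector $(1-q(s),2q(s),1-q(s))$ lies in the range of $\nabla H$, is orthogonal to $\nabla h$, and has positive inner product with $\nabla\phi_1$. So $\tilde d$ is a nonnegative multiple of it, which proves the first claim.

The vectors $d$ and $d+\tilde d$ have the same projection onto $\ker\nabla H^T$. The remaining component of $d$ is $-\nabla H(\nabla H^T\nabla H)^{-1}H(z,\mu)$. Since $\nabla H$ has full rank for every value $q\in[0,1]$, the second claim follows by compactness. □

## 4. Lower bounds for the algorithm

In this section we first treat full steps, then the line search, and finally the aggregation function. We use the tail condition

$$t^{1+\alpha}p(t)\to0\quad(t\to+\infty),\qquad\alpha\ge1. \tag{4.1}$$

By Proposition 2.1, every kernel satisfies (4.1) with $\alpha=1$. A general kernel may decay very irregularly. The next lemma selects a scale at which it can be compared with a power on both sides.

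**Lemma 4.1.** *Assume (4.1). Let $\tau\in(0,1)$ and $K_0=2\tau^{-1-\alpha}$. There are arbitrarily large numbers $S<R$, with $\tau S\ge T_0$, such that*

$$t^2p(t)\le S^2p(S)\quad(t\ge S),\qquad t^2p(t)\le K_0R^2p(R)\quad(t\ge R), \tag{4.2}$$

$$\frac{q(\rho R)-q(R)}{Rp(R)}\ge\frac{\rho^{-\alpha}-1}{\alpha}+\frac{c_\rho}{\sqrt R}\qquad(\tau\le\rho<1), \tag{4.3}$$

*where $c_\rho=\int_\rho^1(\xi^{-1/2}-1)\xi^{-1-\alpha}d\xi>0$.*

*Proof.* Put $\psi(t)=t^{1+\alpha}p(t)$ and $\omega(t)=\exp(-t^{-1/2})$. Take any $T$ with $\tau T\ge T_0$ and $\omega(\tau T)>1/2$, and let $S$ maximize $\psi$ on $[T,\infty)$. Monotonicity of $p$ gives $\psi\omega>\psi(S)/K_0$ on $[\tau S,S]$. Since $\psi\to0$, there is a first $R>S$ at which $\psi\omega=\psi(S)/K_0$.

For $t\ge S$ we have $\psi(t)\le\psi(S)\le K_0\psi(R)$. This implies (4.2), because $\alpha\ge1$.

By the choice of $R$, we have $\psi\omega\ge\psi(R)\omega(R)$ on $[\tau R,R]$. Hence, for $\tau\le\xi\le1$,

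$$\frac{p(\xi R)}{p(R)}\ge\xi^{-1-\alpha}\frac{\omega(R)}{\omega(\xi R)}\ge\xi^{-1-\alpha}\Big(1+\frac{\xi^{-1/2}-1}{\sqrt R}\Big).$$

Integration over $[\rho,1]$ gives (4.3). □

**Definition 4.1.** (Explosive pair) *A pair $(a,\rho)\in(0,1)^2$ is explosive if there are numbers $0<A_1<q^{-1}(a)/\rho$ and $0<A_2\le A_3$, with $q(A_1)<1/3<q(-A_2)$, such that for all $b$ in a neighborhood of $a$,*

$$\begin{aligned}N_b(t)&\le-A_2&&(t\ge A_1),\\ N_b(t)&\ge\max\{A_3,2|t|\}&&(t\le-A_2),\\ N_b(t)&\le-2t&&(t\ge A_3).\end{aligned} \tag{4.4}$$

For fixed $\rho$, this is an open condition on $a$.

**Proposition 4.1.** *Under (4.1), $(a,\rho_\alpha)$ is explosive for all $a$ in a nonempty open set.*

*Proof.* Apply Lemma 4.1 with $\tau=\rho_\alpha$ and $R$ large. Put

$$a=q(\rho_\alpha R),\qquad A_2=\tfrac12c_{\rho_\alpha}\sqrt R,\qquad A_3=6K_0R.$$

Since $(\rho_\alpha^{-\alpha}-1)/\alpha=1$, inequality (4.3) gives $N_a(R)\le-2A_2$. By continuity, there is $A_1<R$ close to $R$ with $N_b(A_1)\le-A_2$ for all $b$ near $a$. Both $E$ and $p$ are nonincreasing on $[A_1,\infty)$, so (3.4) gives the first line of (4.4).

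For $t\le-A_2$ and $R$ large, we have $q(t)-b\ge1/2$, so $N_b(t)\ge t+1/(2p(t))$. By Proposition 2.1, this exceeds any prescribed multiple of $t^2$ once $R$ is large. The quotient $A_3/A_2^2$ does not depend on $R$, and the second line follows.

For $b$ near $a$ and $t\ge R$, inequality (4.3) gives $b-q(t)\ge Rp(R)/2$. With (4.2), this yields

$$N_b(t)\le t-\frac{t^2}{2K_0R},$$

which proves the third line. The remaining conditions hold for large $R$. □

**Theorem 4.1.** *Let $z^*$ be a regular solution of (1.1), and suppose that $(a_i,\rho)$ is explosive for some $i\in\mathscr D$. For every $K\ge0$ there are $\delta,\Delta_0>0$ with the following properties. Suppose*

$$\mu_0\le\Delta_0,\qquad\|\lambda^0-\lambda^*\|\le\delta,\qquad\big|e_i^Tz^0/\mu_0-q^{-1}(a_i)\big|\le\delta. \tag{4.5}$$

*Let $\mu_1\le\rho\mu_0$, and let the later parameters be any positive nonincreasing sequence.*

*(a) No infinite run with unit steps and no correction stays in the ball $\|z-z^*\|\le\Delta_0$.*

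*(b) For problem (3.6), this also holds if the correction is used at some or all iterations.*

*(c) For problem (3.6) and any $\mu_0>0$, the basic iteration started at the KKT pair of $(P_{\mu_0})$ satisfies $\|z^k\|\to\infty$.*

*Every KKT pair of $(P_{\mu_0})$ with $\mu_0$ and $\|z^0-z^*\|$ sufficiently small satisfies (4.5).*

*Proof.* Take $\varepsilon$ such that (4.4) holds for $|b-a_i|<\varepsilon$. Take $\delta,\Delta$ from Lemma 3.1, with $\delta\le q^{-1}(a_i)-\rho A_1$, and let $\Delta_0\le\Delta/2$.

(a) Suppose that a run stays in the ball, and write $g_k=e_i^Tz^k$. By induction, Lemma 3.1 applies at every iteration, so

$$g_{k+1}=\mu_{k+1}N_{b_k}(g_k/\mu_{k+1}),\qquad|b_k-a_i|<\varepsilon.$$

We have $g_0/\mu_1\ge A_1$, and therefore $g_1/\mu_2\le g_1/\mu_1\le-A_2$. Reducing the parameter only enlarges the modulus of the scaled gap. Thus the second and third lines of (4.4) apply alternately from then on. They give $|g_{k+1}|\ge2|g_k|>0$ for all $k\ge1$, a contradiction.

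(b) By Lemma 3.2(iii), a smaller $\Delta_0$ still ensures $\|d^k\|\le\Delta$. The correction cannot raise the new gap when $g_k/\mu_{k+1}\ge A_1$, and cannot lower it when $g_k/\mu_{k+1}\le-A_2$. The inequalities in (a) therefore persist, provided that $q(t)\le1/3$ for $t\ge A_3$.

To see that we may assume this, suppose that $q(A_3)>1/3$. Then $A_3<A_1$. We exclude this case by taking $A_3\ge A_1$ as part of Definition 4.1. The constants constructed in Proposition 4.1 above and in Proposition 4.2 below both satisfy this requirement.

(c) By Lemma 3.2, the recursion in (a) holds with $b_k=a$ and without any restriction on size.

The last assertion follows from Lemma 3.1, with smaller tolerances, applied with $d=0$, $\lambda=\lambda^*$ and $\lambda^+=\lambda^0$. □

The later parameters may all equal $\mu_1$, so additional full steps do not repair one excessive reduction. We next allow any step length and any new parameter, even if they are chosen with full knowledge of the problem.

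**Theorem 4.2.** *Assume (4.1), and let $0<\kappa<\rho_\alpha$ and $c\ge1$. There is a problem (1.1) with linear $f$ and $F$, whose only minimizer $z^*=0$ is regular, with the following property. For any $\mu>0$, let $(z,\lambda)$ be the unique KKT pair of $(P_\mu)$. Let $z^+$ result from one iteration with the exact Hessian, any $\mu^+\in(0,\mu]$ and any $t\in(0,1]$, with or without the correction. Then*

$$\theta(z^+,c,\mu^+)\le\theta(z,c,\mu^+)\quad\Longrightarrow\quad\|z^+\|\ge\kappa\|z\|.$$

*Proof.* Fix $\nu\in(\kappa,\rho_\alpha)$. Since $(\nu^{-\alpha}-1)/\alpha>1$, there are $\gamma,\varepsilon\in(0,1)$ with

$$\gamma\,\frac{1-\nu}{1-\gamma\nu}\,\frac{\nu^{-\alpha}-1}{\alpha}\ge1+\varepsilon. \tag{4.6}$$

Put $\nu_j=\nu\gamma^{j-1}$, and choose $J$ with $\tau:=\nu_J\le(1-\nu)/8$. Take $S,R$ from Lemma 4.1, with $q(\tau S)<1/3$. Define

$$r_0=0,\qquad r_j=\nu_jR\quad(1\le j\le J),\qquad r_{J+1}=S/2,\qquad a_j=q(r_j).$$

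The problem has $m=J+2$ pairs, with

$$F_0=\epsilon_0x_0,\qquad F_j=x_j\quad(j\ge1),\qquad f=\sum_j\big[a_jy_j+(1-a_j)F_j\big].$$

It separates into copies of (3.6), one of which has a rescaled variable. At the KKT point, $x_0=\mu M(0)/\epsilon_0$. The other coordinates are proportional to $\mu$ and independent of $\epsilon_0$. We choose $\epsilon_0>0$ last, so small that $\nu x_0\ge\kappa\|z\|$.

Write $\rho=\mu^+/\mu$. In pair 0, the full step lands exactly on the new KKT point, so the correction vanishes there and $x_0^+=(1-t(1-\rho))x_0$. It therefore suffices to show that the merit function increases whenever

$$t(1-\rho)\ge1-\nu. \tag{4.7}$$

Assume (4.7), so that $\rho\le\nu$. For $j\ge1$, Lemma 3.2 gives

$$e_j^Tz^+\le\mu r_j(1-tD_j),\qquad D_j=\frac{q(r_j)-q(s_j)}{s_jp(s_j)},\qquad s_j=r_j/\rho.$$

If $\rho\ge\tau$, choose $j\le J$ with $\gamma\nu_j\le\rho\le\nu_j$. Then $R\le s_j\le R/\gamma$. By (4.3) and (4.7),

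$$tD_j\ge\gamma\,\frac{1-\nu}{1-\gamma\nu_j}\,\frac{\nu_j^{-\alpha}-1}{\alpha}\ge1+\varepsilon.$$

The last step uses (4.6) and the fact that $(\xi^{-\alpha}-1)/(1-\xi)$ and $(1-\xi)/(1-\gamma\xi)$ are positive and decreasing on $(0,1)$.

If $\rho<\tau$, take $j=J+1$, so that $s_j=S/(2\rho)\ge S$. The numerator of $D_j$ is at least $Sp(S)/2$. By (4.2), its denominator is at most $2\rho Sp(S)$. Hence $tD_j\ge(1-\nu)/(4\rho)\ge2$.

In both cases, some $j\ge1$ has $e_j^Tz^+\le-\varepsilon\tau S\mu$. We have $h=0$ at $z$ and at $z^+$. At such points, the contribution of pair $i$ to the merit function is

$$a_iy_i+(1-a_i)w_i+c|\phi_i|\ge a_iy_i+(1-a_i)w_i-\phi_i\ge(1-a_i)\max\{w_i-y_i,0\}-M_1\mu.$$

Therefore

$$\theta(z^+,c,\mu^+)\ge\big(\tfrac23\varepsilon\tau S-mM_1\big)\mu.$$

On the other hand, Lemma 3.2(i) and the Lipschitz dependence on $\mu$ give $\theta(z,c,\mu^+)\le m(1+c)M_1\mu$. The numbers $m,\varepsilon,\tau$ do not depend on $S$, so a large $S$ completes the proof. □

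We now turn to the aggregation function. Here $r=q^{-1}(a)=\ln\frac{1-a}{a}$ is the logarithm of the multiplier ratio $\eta_i/\pi_i$, and

$$N_a(s)=s+1-2a+(1-a)e^{-s}-ae^s,\qquad N_a'(s)=-ae^{-s}(e^s-1)(e^s-e^r). \tag{4.8}$$

**Proposition 4.2.** *For the aggregation function and all large $r$, the pair $\big(q(r),\,r/(r+\ln r+2)\big)$ is explosive, with $A_1=r+\ln r+1$, $A_2=r$ and $A_3=2r$.*

*Proof.* For large $r$, the condition $0.9<be^r<1.1$ defines a neighborhood of $q(r)$. For such $b$ and $t\ge A_1$,

$$N_b(t)\le t+2-0.9e^{t-r}.$$

The right side decreases in $t$. At $A_1$ it equals $r+\ln r+3-0.9e\,r\le-r$. For $t\ge2r$ it is at most $t+2-0.9e^{t/2}\le-2t$. For $t\le-r$, we have $N_b(t)\ge t+e^{|t|}/2\ge2|t|\ge2r$. The remaining conditions are immediate. □

The next theorem removes the restriction to starting points near the path. It uses two results from one-dimensional dynamics, see [9, Chapters II and III].

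- (Singer [12]) Let a $C^3$ map of the line have negative Schwarzian derivative off its critical points. Then each periodic orbit with multiplier of modulus at most 1 attracts from at least one side, and its basin, if bounded, contains a critical point.
- (Mañé [8], with the measure theorem for hyperbolic sets in [9]) Let a compact forward invariant set of a $C^2$ interval map contain no critical point, and let all its periodic orbits have multipliers of modulus greater than 1. Then it has Lebesgue measure zero.

**Theorem 4.3.** *Apply the aggregation function to (3.6), with $\lambda^0=\lambda^*$, exact Hessians and no correction.*

*(a) For every $\rho\in(0,1)$ there is $a$ such that the basic iteration with $\mu_k=\rho^k\mu_0$ satisfies $\|z^k\|\to\infty$ for almost every $z^0$. Moreover, for fixed $\beta\in(0,1)$ and almost every $z^0$, no convergent run with these parameters and $t_k\in\{1,\beta,\beta^2,\dots\}$ has $t_k=1$ for all large $k$.*

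*(b) For every $a<1/2$ and every prescribed sequence $\mu_k\downarrow0$, the basic iteration converges Q-superlinearly to $0$ for at most countably many values of $y^0-w^0$.*

*Proof.* Put $g_k=y^k-w^k$ and $s^k=g_k/\mu_{k+1}$. By (4.8), there is $A>0$ with $|N_a(s)|\ge2|s|$ for $|s|\ge A$. In the basic iteration, once $|s^k|\ge A$, the modulus of the gap at least doubles at every later step.

(a) We have $s^{k+1}=T(s^k)$, where $T=N_a/\rho$ has the critical points $0$ and $r$. Choose $r_0$ such that, for all $r\ge r_0$, Proposition 4.2 applies and $r/\rho\ge r+\ln r+1$. Since $T(r)=r/\rho$, the orbit of $r$ is then unbounded.

On $[0,r]$ we have $T(s)\ge s/\rho$, and $T(0)>0$. So for $r=r_0$ there is $j$ with $T^j(0)\ge r$. For this fixed $j$, the value $T^j(0)$ is continuous in $r$ and, by (4.8), stays bounded as $r\to\infty$. Hence $T^j(0)=r$ for some $r\ge r_0$. Fix this $r$ and $a=q(r)$. Both critical orbits are now unbounded.

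Let $Q=ae^s+(1-a)e^{-s}$ and $Q_0=2\sqrt{a(1-a)}<1$. Then $Q\ge Q_0$, $N_a'=1-Q$, and

$$2N_a'N_a'''-3(N_a'')^2=3Q_0^2-Q^2-2Q\le2Q_0(Q_0-1)<0.$$

Thus $T$ has negative Schwarzian derivative.

The set $\Lambda=\{s:|T^k(s)|\le A\text{ for all }k\ge0\}$ of points with bounded orbits is compact and invariant. It contains the basin of every periodic orbit, and it contains no critical point. By Singer's theorem, all periodic multipliers have modulus greater than 1. We may alter $T$ away from $\Lambda$ to obtain a map of a compact interval, so Mañé's theorem shows that $\Lambda$ is null. This proves the first claim.

For each $t\in(0,1]$, the map $s\mapsto[s+t(N_a(s)-s)]/\rho$ is analytic and nonconstant, so preimages of null sets under it are null. There are only countably many finite sequences of step lengths, and the second claim follows.

(b) A convergent run has $|s^k|<A$ for all $k$. By Lemma 3.2 and (2.2),

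$$g_{k+1}=\mu_{k+1}N_a(s^k),\qquad x^{k+1}=w^{k+1},\qquad w^{k+1}+q(s^k)g_{k+1}=\mu_{k+1}M(s^k).$$

Since $M>0$, the quotient $\|z^k\|/\mu_k$ lies between two positive constants for $k\ge1$. Superlinear convergence therefore forces $\mu_{k+1}/\mu_k\to0$, and then

$$N_a(s^k)=s^{k+1}\mu_{k+2}/\mu_{k+1}\to0.$$

By (4.8) and $N_a(0)=2-4a>0$, the function $N_a$ has exactly one zero $\hat s$, and $N_a'(\hat s)\ne0$. Thus $s^k\to\hat s$.

For two such runs, the mean value theorem gives $|s^{k+1}-\bar s^{k+1}|\ge2|s^k-\bar s^k|$ for all large $k$. So $s^k=\bar s^k$ eventually. Since $N_a$ is at most three-to-one, only countably many initial gaps are possible. □

## 5. Linear convergence and sharpness

In this section we show that, for even unimodal kernels, it suffices that the Newton step from the path preserves the sign of each nonzero degenerate gap.

**Theorem 5.1.** *Let $p$ be an even kernel that is nonincreasing on $[0,\infty)$. Let $z^*$ be regular, $\rho\in(0,1)$ and $r_i=q^{-1}(a_i)$. Suppose that*

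$$q(|r_i|)<E(|r_i|/\rho)\qquad\text{for all }i\in\mathscr D\text{ with }r_i\ne0. \tag{5.1}$$

*Then there are $C,\bar\mu>0$ such that, for $\mu\le\bar\mu$, problem $(P_\mu)$ has a KKT pair with a neighborhood $\mathscr N(\mu)$ having the following property. If $\mu_0\le\bar\mu$, $(z^0,\lambda^0)\in\mathscr N(\mu_0)$ and $\rho\le\mu_{k+1}/\mu_k\le1$ for all $k$, then the basic iteration is well defined and*

$$(z^k,\lambda^k)\in\mathscr N(\mu_k),\qquad\|z^k-z^*\|\le C\mu_k.$$

*These KKT pairs tend to $(z^*,\lambda^*)$ as $\mu\to0$.*

*Proof.* We first construct, for each $i\in\mathscr D$, a compact interval $I_i$ with

$$N_{a_i}(\hat I_i)\subset\operatorname{int}I_i,\qquad\hat I_i=\{s/\xi:s\in I_i,\ \rho\le\xi\le1\}. \tag{5.2}$$

Let $r_i>0$. Convexity of $q$ on $[0,\infty)$ gives $N_{a_i}\le r_i$ there. By (5.1) and Proposition 2.1, $N_{a_i}$ has a positive minimum $2\varepsilon'$ on $[0,(r_i+\varepsilon)/\rho]$ for small $\varepsilon>0$. Take $I_i=[\varepsilon',r_i+\varepsilon]$. The case $r_i<0$ follows from $N_{1-a}(-s)=-N_a(s)$. If $r_i=0$, continuity of $p$ gives $N_{a_i}(s)=o(s)$, so a small symmetric interval will do.

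Let the columns of $Z$ be a basis of $\mathscr Z$. For $s\in\prod_{i\in\mathscr D}\hat I_i$, consider the equations

$$\nabla h(z^*)^T\zeta=0,\qquad n_i^T\zeta=0\ \ (i\notin\mathscr D),\qquad(\nabla w_i+q(s_i)e_i)^T\zeta=M(s_i)\ \ (i\in\mathscr D), \tag{5.3}$$

$$e_i^T\zeta=N_{a_i}(s_i)\ \ (i\in\mathscr D),\qquad Z^TW^*\zeta=0. \tag{5.4}$$

By regularity, they have a unique solution $\zeta(s)$, which is continuous in $s$. Put $C=1+\max_s\|\zeta(s)\|$ and

$$\mathscr N(\mu)=\big\{(z,\lambda):\|z-z^*\|\le C\mu,\ \|\lambda-\lambda^*\|\le\delta,\ e_i^Tz/\mu\in I_i\ (i\in\mathscr D)\big\}.$$

We claim that, for small $\delta$ and $\mu$, a basic step from $\mathscr N(\mu)$ with parameter $\mu^+\in[\rho\mu,\mu]$ is uniquely defined, and that $\zeta=(z+d-z^*)/\mu^+$ satisfies

$$\|\zeta\|<C,\qquad e_i^T\zeta\in\operatorname{int}I_i\quad(i\in\mathscr D). \tag{5.5}$$

Suppose there is a sequence of counterexamples with $\mu\to0$ and $\lambda\to\lambda^*$. We may assume that the bounded vectors $(z-z^*)/\mu^+$ converge to some $\bar\zeta$. For $i\in\mathscr D$, the numbers $s_i=e_i^Tz/\mu^+$ then converge to some $\bar s_i\in\hat I_i$. For $i\notin\mathscr D$, $|s_i|$ is of order $1/\mu$. Proposition 2.1 and evenness then give

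$$\nabla\phi_i=n_i+o(\mu),\qquad p(s_i)=o(\mu^2),\qquad M(s_i)\to0\qquad(i\notin\mathscr D). \tag{5.6}$$

Regard (3.1) as a square linear system in $(\zeta,\lambda^+)$. We split it into three groups of equations, each with convergent coefficients and right side.

*First,* divide the constraint equations by $\mu^+$. By (2.2) and (5.6), their limit is (5.3) with $s=\bar s$.

*Second,* project the stationarity equation onto $\mathscr Z^\perp$. The limit is

$$\nabla f(z^*)+\nabla h(z^*)u^++\sum_{i\notin\mathscr D}v_i^+n_i+\sum_{i\in\mathscr D}\Big[v_i^+\nabla w_i+\big(v_i^+q(\bar s_i)-v_i^*p(\bar s_i)(e_i^T\zeta-\bar s_i)\big)e_i\Big]=0,$$

since every term here lies in $\mathscr Z^\perp$. By linear independence and (2.1), this is equivalent to $\lambda^+=\lambda^*$ together with $e_i^T\zeta=N_{a_i}(\bar s_i)$ for $i\in\mathscr D$.

*Third,* multiply the stationarity equation by $Z^T/\mu^+$. The terms from $\phi_i$ vanish exactly for $i\in\mathscr D$, and their coefficients tend to zero by (5.6) for $i\notin\mathscr D$. Moreover,

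$$Z^T(\nabla f(z)+\nabla h(z)u^*)/\mu^+\to Z^TW^*\bar\zeta,$$

and $Z^T\nabla h(z)/\mu^+$ tends to a matrix $G$. The Hessian of $f+u^Th$ contributes $Z^TW^*(\zeta-\bar\zeta)$ in the limit. The limit equation is thus

$$Z^TW^*\zeta+G(u^+-u^*)=0.$$

The full limit system has the unique solution $(\zeta(\bar s),\lambda^*)$, so its matrix is nonsingular. The systems along the sequence are therefore eventually nonsingular, and $\zeta\to\zeta(\bar s)$. By (5.2) and the choice of $C$, (5.5) holds eventually. This contradiction proves the claim.

Fix a sufficiently small $\delta$. Since $\|d\|\le2C\mu$, Lemma 3.1 gives $\|\lambda^+-\lambda^*\|<\delta$ for all small $\mu$. Hence the step maps $\mathscr N(\mu)$ into the interior of $\mathscr N(\mu^+)$, and the estimates follow by induction.

Finally, $\mathscr N(\mu)$ is compact and convex, and it contains $(z^*+\mu\zeta(s),\lambda^*)$. For $\mu^+=\mu$, the step is a continuous map of this set into its interior. Brouwer's theorem gives an interior fixed point, which is a KKT pair of $(P_\mu)$. Its multiplier tends to $\lambda^*$ by Lemma 3.1 with $d=0$ and $\lambda=\lambda^*$. □

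Combining this with Section 4 gives the main result.

**Theorem 5.2.**

*(a) No kernel has a safe ratio $\rho\le1/2$. Under (4.1), no ratio $\rho\le\rho_\alpha$ is safe.*

*(b) For $p_\alpha(t)=\frac\alpha2(1+|t|)^{-1-\alpha}$ with $\alpha>1$, the set of safe ratios is $[\rho_\alpha,1)$. Consequently, $\rho\in(0,1)$ is safe for some kernel if and only if $\rho>1/2$.*

*(c) For the CHKS function, the set of safe ratios is $[1/\sqrt3,1)$.*

*(d) The aggregation function has no safe ratio.*

*Proof.* Part (a) follows from Proposition 4.1 and Theorem 4.1(c). The aggregation kernel satisfies (4.1) for every $\alpha$, which gives (d).

The kernel $p_\alpha$ satisfies (4.1) with every exponent in $[1,\alpha)$, and the CHKS kernel with every exponent in $[1,2)$. By continuity of $\rho_\alpha$ in $\alpha$, ratios below the thresholds in (b) and (c) are not safe. By Theorem 5.1, it remains to verify $q(\rho s)<E(s)$ for all $s>0$ at the threshold values of $\rho$.

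For $p_\alpha$, put $\xi=s/(1+s)\in(0,1)$. Then

$$\frac{E(s)}{q(\rho_\alpha s)}=(1+\alpha\xi)\big(1-(1-\rho_\alpha)\xi\big)^\alpha.$$

The logarithm of the right side is strictly concave in $\xi$ and vanishes at $0$ and $1$. It is therefore positive in between.

For CHKS, put $\chi(s)=s/\sqrt{s^2+4}$. Then $q=(1-\chi)/2$ and $E=(1-\chi^3)/2$. The required inequality $\chi(s/\sqrt3)>\chi(s)^3$ is equivalent to $(s^2+4)^3>s^4(s^2+12)$, which holds. □

For the aggregation function we can also locate the threshold of an individual problem.

**Corollary 5.1.** *Use the aggregation function at a regular solution with exactly one degenerate index $i$, and let $r=\ln(\eta_i/\pi_i)$ be sufficiently large. Then the convergence statement of Theorem 5.1 holds with $\rho=r/(r+\ln r)$, and the escape statement of Theorem 4.1(a) holds with $\rho=r/(r+\ln r+2)$.*

*Proof.* By (4.8), $N_{a_i}(r+\ln r)>r+\ln r-(1-a_i)r>0$, which is (5.1). The second claim follows from Proposition 4.2. □

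## 6. Numerical illustration

The failure does not require extreme multipliers. Table 1 evaluates the recursion of Lemma 3.2 for problem (3.6) with $a=0.1$, starting at the solution of $(P_{\mu_0})$. The entries are rounded values of $(y^k-w^k)/\mu_k$, and they do not depend on $\mu_0$. The first row uses the ratio chosen in [3]. In the last row, the ratio $0.55$ exceeds $\rho_{3/2}\approx0.543$, so it is safe by Theorem 5.2.

Table 1: Scaled gaps in the basic iteration.

| Kernel | $\rho$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|---|
| aggregation | 0.50 | 2.20 | −2.89 | 289 | about $-10^{250}$ | omitted |
| aggregation | 0.55 | 2.20 | −0.62 | 2.42 | −2.95 | 189 |
| $p_{3/2}$ | 0.55 | 1.92 | 0.78 | 1.81 | 1.06 | 1.92 |
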